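# The Mixing Time of Markov Chain Monte Carlo for Gaussian Integer Least-Square Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the mixing time of the Gibbs sampler for binary integer least-square (LS) problems with an $N\times N$ Gaussian matrix. For every $\mathrm{SNR}\ge100$, with probability $1-e^{-\Omega(N)}$, the problem has at least $e^{N/100}$ local minima, each enclosed by a barrier of height $\Omega(N\,\mathrm{SNR})$. At every temperature $\alpha$ with $\alpha^2$ below a constant multiple of $\mathrm{SNR}$, the mixing time is $\exp(\Theta(N\,\mathrm{SNR}/\alpha^2))$. Every temperature that gives the optimal solution an inverse-polynomial stationary probability leads to a mixing time of $N^{\Omega(N)}$. In this range of SNR, these results settle two questions left open by Hassibi, Hansen, Dimakis, Alshamary and Xu.

## I. Introduction

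Maximum likelihood (ML) detection in a multiple-input multiple-output (MIMO) system is an integer LS problem. A Markov chain Monte Carlo (MCMC) detector searches for its solution by a random walk whose stationary distribution favors small residuals. The temperature $\alpha$ can be tuned so that the optimal solution has inverse-polynomial stationary probability [1], [2]. A polynomial mixing time at that temperature would then give a polynomial-time detector.

Xu, Dimakis and Hassibi [3] related the mixing time to local minima. For a fixed instance without ties, they proved that the relaxation time stays bounded as $\alpha\to0$ exactly when there is no local minimum, and that the mixing time is $e^{\Omega(1/\alpha^2)}$ otherwise. This gives no dependence on the dimension $N$. For Gaussian matrices, they computed the probability of a local minimum at $N=2$ and observed in simulations that it approaches one as $N$ grows. The later paper [2] leaves open both the proof of this observation and the question of polynomial mixing in $N$. Hatchett and Inoue [4] evaluated the average number of local minima in the related CDMA model, but an average does not show that a typical instance has any. Papailiopoulos [5] recently obtained polynomial-time detection at the ML threshold, which is a different matter from mixing.

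The closest rigorous results concern the Sherrington–Kirkpatrick spin glass. Minzer, Sah and Sawhney [6] and Dandi, Gamarnik and Zdeborová [7] proved that it has gapped states, in which all or almost all single flips have a cost bounded away from zero. Sellke [8] deduced exponentially slow mixing at low temperature. That model has independent couplings and no signal. In the LS problem the couplings are dependent, and the objective is tilted toward the transmitted vector.

In this paper, we construct exponentially many gapped states for the Gaussian LS problem and obtain upper and lower bounds of the same order on the logarithm of the mixing time. The construction first solves a convex relaxation that is deliberately biased away from the transmitted vector. It then rounds the fractional solution by a second moment argument.

Several ideas are borrowed. The passage from gapped states to a bottleneck follows [8]. Second moments conditioned on an iterative algorithm were used by Bolthausen [9] and by Ding and Sun [10]. Symmetric constraints simplify the second moment, as they do for the symmetric perceptron [11]. Strengthening a weak second moment bound by concentration goes back to Frieze [12].

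Sections II and III describe the model and the sampler. Section IV states the main theorem and reduces it to an existence result, which is proved in Section V. Section VI treats the choice of temperature. Section VII verifies the numerical inequalities used in the proofs, and Section VIII concludes.

## II. System Model

The received signal is
$$y=\sqrt{\mathrm{SNR}/N}\,Hx_0+v,$$
where $H\in\mathbb R^{N\times N}$ and $v\in\mathbb R^N$ have independent $\mathcal N(0,1)$ entries and $x_0\in\{\pm1\}^N$. Changing the signs of columns of $H$ lets us take $x_0=-\mathbf 1$. The ML solution $x^*$ minimizes the objective $\|y-\sqrt{\mathrm{SNR}/N}\,Hx\|^2$ over $\{\pm1\}^N$. Almost surely, all objective values are distinct. As in [3], a *local minimum* is a state other than $x^*$ at which every single flip strictly increases the objective.

We assume $\mathrm{SNR}\ge100$, and the SNR may depend on $N$. We identify $x$ with $z=(x+\mathbf 1)/2\in\{0,1\}^N$ and put
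$$A=\frac H{\sqrt N},\qquad \sigma=\frac1{2\sqrt{\mathrm{SNR}}}\in\Big(0,\frac1{20}\Big],$$
$$E(z)=\|Az-\sigma v\|^2,\qquad g(z)=A^T(Az-\sigma v).$$
The objective equals $4\,\mathrm{SNR}\,E(z)$, and
$$E(z+\Delta)-E(z)=2g(z)^T\Delta+\|A\Delta\|^2.\tag{1}$$

By standard Gaussian norm bounds, the event
$$\mathcal G=\{\|A\|\le2.1,\ \|v\|\le2\sqrt N\}$$
has probability $1-e^{-\Omega(N)}$. On $\mathcal G$, every $z\in[0,1]^N$ satisfies
$$\|Az-\sigma v\|\le2.2\sqrt N,\qquad E(z)\le5N,\qquad\|g(z)\|\le5\sqrt N.\tag{2}$$

Logarithms are natural, and $h$ is the binary entropy. We write $P_X$ and $P_X^\perp$ for the orthogonal projections onto a subspace $X$ and its complement. The map $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

## III. Gibbs Sampling and Mixing Time

At temperature $\alpha$, the weight of a state is $\exp(-\text{objective}/(2\alpha^2))$. The resulting distribution is
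$$\pi(z)\propto e^{-2\beta E(z)},\qquad \beta=\mathrm{SNR}/\alpha^2.$$
One step of the Gibbs sampler resamples a uniformly chosen coordinate from its conditional law under $\pi$. With $P$ the transition matrix, the mixing time is
$$t_{\rm mix}=\min\{t:\max_z\|P^t(z,\cdot)-\pi\|_{TV}\le1/4\}.$$

The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. Cheeger's inequality and the spectral bound on mixing [13] therefore give
$$t_{\rm mix}\le\big\lceil2\Phi_*^{-2}\log(4/\pi_{\min})\big\rceil,\qquad 
\Phi_*=\min_{0<\pi(S)\le1/2}\frac{\sum_{z\in S}\pi(z)P(z,S^c)}{\pi(S)}.\tag{3}$$

## IV. Mixing Time with Gaussian Matrices

The following is our main result.

**Theorem IV.1.** *There are absolute constants $c,\epsilon,\beta_0,N_0>0$ with the following property. Let $N\ge N_0$ and $\mathrm{SNR}\ge100$. With probability at least $1-e^{-cN}$, all of the following hold.*

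*(a) There is a set $\mathcal L$ of at least $e^{N/100}$ local minima, at Hamming distance at least $\epsilon N$ from one another, from $x^*$ and from $x_0$. Along every path of single flips from a point of $\mathcal L$ to $x^*$, the objective rises at least $cN\,\mathrm{SNR}$ above its initial value.*

*(b) For every $\alpha$ with $\alpha^2\le\mathrm{SNR}/\beta_0$,*
$$\exp\Big(c\,\frac{N\,\mathrm{SNR}}{\alpha^2}\Big)\le t_{\rm mix}\le\exp\Big(23\,\frac{N\,\mathrm{SNR}}{\alpha^2}\Big).$$
*From any point of $\mathcal L$, the sampler visits $x^*$ within $e^{c\beta N}$ steps with probability at most $e^{-c\beta N}$.*

*(c) The lower bound and the visiting bound in (b) hold for every Markov chain that preserves $\pi$ and changes at most $\epsilon N$ symbols per step.*

By (1), flipping coordinate $i$ changes $E$ by about $1-2(2z_i-1)g_i(z)$. This suggests the following version of a gapped state. Throughout the paper, $\gamma=10^{-4}$.

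**Definition IV.2.** A state $z\in\{0,1\}^N$ is *$\delta$-stable* if
$$\sum_{i=1}^N\Big((2z_i-1)g_i(z)-\tfrac12+\gamma\Big)_+^2\le\delta^2N.$$

Theorem V.1 below shows that for each fixed $\delta>0$ there are at least $e^{0.013N}$ such states with probability $1-e^{-\Omega(N)}$, uniformly in the SNR. We now deduce the main theorem from it.

*Proof of Theorem IV.1.* Choose $\epsilon\in(0,1/8)$ with $h(4\epsilon)\le\gamma^2/16$, and let $\delta=\gamma\sqrt\epsilon/4$.

At most $2^{2\epsilon N}e^{Nh(2\epsilon)}\le e^{N\gamma^2/8}$ vectors $\Delta\in\{0,\pm1\}^N$ have support of size at most $2\epsilon N$. For each nonzero one, $N\|A\Delta\|^2/\|\Delta\|^2$ is a $\chi^2_N$ variable, which is below $(1-\gamma)N$ with probability at most $e^{-N\gamma^2/4}$. So with probability $1-e^{-\Omega(N)}$, all these vectors satisfy $\|A\Delta\|^2\ge(1-\gamma)\|\Delta\|^2$. We work on the intersection of this event, $\mathcal G$, and the event of Theorem V.1.

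Let $z$ be $\delta$-stable. Its *ball* consists of the states within Hamming distance $2\epsilon N$. Its *shell* consists of the states at a distance $k\in[\epsilon N,2\epsilon N]$. For $z'$ in the shell, (1) and the Cauchy–Schwarz inequality give
$$E(z')-E(z)\ge-(1-2\gamma)k-2\delta\sqrt{Nk}+(1-\gamma)k\ge\frac{\gamma k}2\ge\frac{\gamma\epsilon N}2.\tag{4}$$
Hence the minimizer $z^\circ$ of $E$ over the ball is at distance less than $\epsilon N$ from $z$, and all its neighbors lie in the ball.

A greedy selection gives at least $e^{(0.013-h(4\epsilon))N}$ stable states at pairwise distance more than $4\epsilon N$. Their balls are disjoint. Discard the at most three balls that contain $x^*$, contain $x_0$, or are centered within $2\epsilon N$ of $x^*$ or $x_0$. Let $\mathcal L$ consist of the minimizers $z^\circ$ of the remaining balls. A path from $z^\circ$ to $x^*$ must cross the shell, so (4) proves (a).

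Now let $\beta\ge\beta_0:=2/(\gamma\epsilon)$, and consider any chain as in (c), started at $z^\circ\in\mathcal L$. Stationarity and (4) give, for every $t$,
$$P^t(z^\circ,\text{shell})\le\frac{\pi(\text{shell})}{\pi(z^\circ)}\le2^Ne^{-\gamma\epsilon\beta N}\le e^{-\gamma\epsilon\beta N/2}.$$
The chain cannot jump over the shell. For $c\le\gamma\epsilon/4$, it therefore leaves the ball within $e^{c\beta N}$ steps with probability at most $e^{-c\beta N}$. This proves the visiting bound. At least one of the disjoint balls has stationary mass at most $1/2$, and starting in that ball proves the lower bound on $t_{\rm mix}$.

For the upper bound, (2) gives $\pi_{\min}\ge2^{-N}e^{-10\beta N}\ge e^{-11\beta N}$. For the Gibbs sampler, neighbors $z,z'$ satisfy
$$\pi(z)P(z,z')=\frac{\pi(z)\pi(z')}{N(\pi(z)+\pi(z'))}\ge\frac{\pi_{\min}}{2N}.$$
Thus $\Phi_*\ge\pi_{\min}/N$, and (3) gives $t_{\rm mix}\le e^{23\beta N}$ for large $N$. ∎

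## V. The Presence of Stable States

This section proves the existence result used above.

**Theorem V.1.** *For every $\delta>0$ there are $c_\delta,N_\delta>0$ such that, for all $N\ge N_\delta$ and $\sigma\in(0,1/20]$, there are at least $e^{0.013N}$ $\delta$-stable states with probability at least $1-e^{-c_\delta N}$.*

We first find a fractional point $m\in[0,1]^N$ at which $g(m)$ is known, using a bounded number of matrix–vector products. We then use the remaining randomness of $A$ to round $m$.

Let $G\sim\mathcal N(0,1)$. For $t\in[0,1]$ and $b>0$, define
$$s=0.3,\qquad b_1(t)=0.28+2.14t,\qquad b_0(t)=2.98-2.14t,$$
$$\rho(b)=\mathbb P(|G|\le b),\qquad\Xi(b)=\frac1{\rho(b)}-1,\qquad T(t)=t\,\Xi(b_1(t))+(1-t)\,\Xi(b_0(t)).$$
The number $b_j(t)$ will be the tolerated Gaussian fluctuation at a coordinate rounded from $t$ to $j$. For $m\in[0,1]^N$, let
$$V(m)=\frac1N\sum_im_i(1-m_i),\qquad C(m)=\frac1N\sum_iT(m_i).$$

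The coordinates of our point will be distributed approximately as $\xi=\operatorname{clip}((1+G)/4)$. Put
$$n_0=\mathbb P(-1<G<3),\quad\tau=\sqrt{\mathbb E\xi^2+\sigma^2},\quad\mu=\tau-\frac{n_0}4,\quad\lambda=\mu\Big(4-\frac1\tau\Big).$$
Finally, for $q\in[-1,1]$, let
$$J(q)=\frac{1+q}2\log(1+q)+\frac{1-q}2\log(1-q),$$
$$\Psi(q)=-\frac12\log(1-0.7q^2)-\frac{0.06q^2}{0.7-0.4q^2}.$$

We need the following facts about these explicit quantities. They are verified in Section VII.

**Lemma V.2.** *Let $\sigma\in(0,1/20]$.*

*(i) We have $0.15<\mathbb E\,\xi(1-\xi)<0.1507$ and $\mathbb E\,T(\xi)<0.15$.*

*(ii) We have $\mu>0$ and $0<\lambda<1$. For $j\in\{0,1\}$, $t\in[0,1]$ and $0\le V\le0.1507$,*
$$(2j-1)\big(\mu-\lambda t+s(j-t)\big)+\sqrt{sV}\,b_j(t)\le\tfrac12-\gamma.$$

*(iii) We have $\Psi(q)\le0.6J(q)$ on $[-1,1]$.*

### A. A biased convex relaxation

Let $m^\star$ be the minimizer over $[0,1]^N$ of the strongly convex function
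$$F(m)=\tfrac12E(m)+\tfrac\lambda2\|m\|^2-\mu\mathbf 1^Tm.$$

We analyze it with the convex Gaussian min-max theorem [14], which states the following. Let the matrix $B$ and the vectors $\mathbf G,\mathbf G'$ have independent standard Gaussian entries. Let $S_1,S_2$ be compact, let $\psi$ be continuous, and set
$$\Theta=\min_{a\in S_1}\max_{u\in S_2}\{u^TBa+\psi(a,u)\},$$
$$\Theta'=\min_{a\in S_1}\max_{u\in S_2}\{\|a\|\,u^T\mathbf G'-\|u\|\,a^T\mathbf G+\psi(a,u)\}.$$
Then $\mathbb P(\Theta<t)\le2\mathbb P(\Theta'\le t)$ for every $t$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Theta>t)\le2\mathbb P(\Theta'\ge t)$.

**Lemma V.3.** *For fixed $\sigma$, we have $V(m^\star)\to\mathbb E\,\xi(1-\xi)$ and $C(m^\star)\to\mathbb E\,T(\xi)$ in probability.*

*Proof.* Take $B=[H,v]$ and $a=(m/\sqrt N,-\sigma)$. On $\mathcal G$,
$$\tfrac12E(m)=\max_{\|u\|\le4\sqrt N}\{u^TBa-\tfrac12\|u\|^2\}.$$
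In the auxiliary problem $\Theta'$, the bound on $\|u\|$ is inactive with probability tending to one. After maximizing over $u$ and dividing by $N$, the auxiliary objective is $f(m)+o_{\mathbb P}(1)$, uniformly on the cube, where
$$f(m)=\frac12\Big(\sqrt{\|m\|^2/N+\sigma^2}-\frac1N\sum_{i\le N}G_im_i\Big)_+^2+\frac{\lambda\|m\|^2}{2N}-\frac{\mu\mathbf 1^Tm}N.$$
The first term is convex in $m$.

Let $m^\circ_i=(1+G_i)/4$ and $\bar m=\operatorname{clip}(m^\circ)$. Gaussian integration by parts gives $\mathbb E\,G\xi=n_0/4$. So at $\bar m$, the square root tends to $\tau$, the bracket tends to $\mu$, and $f(\bar m)$ tends to a constant $f_*$. Since $\mu/\tau+\lambda=4\mu$,
$$\|N\nabla f(\bar m)-4\mu(\bar m-m^\circ)\|=o_{\mathbb P}(\sqrt N).$$
The projection property gives $(\bar m-m^\circ)^T(m-\bar m)\ge0$ on the cube. By strong convexity, uniformly on the cube,
$$f(m)\ge f_*+\frac\lambda{2N}\|m-\bar m\|^2-o_{\mathbb P}(1).$$

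Fix $\kappa>0$. Let $\mathcal B$ be the compact set of points of the cube at which $V$ or $C$ differs from its claimed limit by at least $\kappa$. Both functions are Lipschitz for the norm $\|\cdot\|/\sqrt N$, and they have the claimed limits at $\bar m$. Hence $\min_{\mathcal B}f\ge f_*+\kappa'-o_{\mathbb P}(1)$ for some $\kappa'>0$. The two parts of the min-max theorem now give
$$\min_{\mathcal B}F/N\ge f_*+\kappa'-o_{\mathbb P}(1),\qquad F(m^\star)/N\le f_*+o_{\mathbb P}(1).$$
Thus $\mathbb P(m^\star\in\mathcal B)\to0$. ∎

Call $m\in[0,1]^N$ *$L$-regular* if its coordinates are partitioned into at most $L+1$ classes, on each of which $m$ is constant and has an integer sum.

**Lemma V.4.** *Fix $\sigma$ and $\delta>0$. There are constants $d,L$ and a sigma-field $\mathcal F$ that determines an $L$-regular point $m$, a vector $\nu$, and subspaces $X,U$ of dimension at most $d$, with the following properties.*

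*(i) Both $g(m)$ and $P_UA$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $W=P_U^\perp A$ has the law of $P_U^\perp\tilde AP_X^\perp$, where $\tilde A$ is an independent copy of $A$.*

*(ii) If $\nu_i>0$ then $m_i=0$, and if $\nu_i<0$ then $m_i=1$.*

*(iii) With probability tending to one,*
$$\|P_UA\|\le3,\qquad0.15\le V(m)\le0.1507,\qquad C(m)\le0.15,$$
$$\|g(m)-(\mu\mathbf 1-\lambda m+\nu)\|\le\delta\sqrt N.$$

*Proof.* Start from $m^0=0$ and run projected gradient descent,
$$m^{k+1}=\operatorname{clip}\big(m^k-\tfrac1{10}\nabla F(m^k)\big),\qquad0\le k\le K.$$
Put $\nu=\nabla F(m^K)+10(m^{K+1}-m^K)$. This is ten times the correction made by the last clipping, so it has the signs in (ii) relative to $m^{K+1}$.

Round the coordinates of $m^{K+1}$ down to multiples of $1/L$, and group equal values into classes. On each class of size $n$, lower the common value by less than $1/n$ to make the sum an integer. Call the result $m$. Coordinates equal to $0$ or $1$ are unchanged, so (ii) holds. Also
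$$\|m-m^{K+1}\|\le\sqrt N/L+\sqrt{L+1}.$$

On $\mathcal G$, the Hessian of $F$ lies between $\lambda I$ and $10I$. Therefore $\|m^k-m^\star\|\le(1-\lambda/10)^k\sqrt N$, and
$$\|\nabla F(m)-\nu\|\le10\|m-m^K\|+10\|m^{K+1}-m^K\|.$$
Since $\nabla F(m)=g(m)+\lambda m-\mu\mathbf 1$, Lemmas V.2(i) and V.3 give (iii) when $K$ and $L$ are large constants.

Let $X=\operatorname{span}(m^0,\dots,m^K,m)$, $U=\mathbb Rv+AX$ and $d=K+3$. Reveal $v$ and $A^Tv$. Then, for $a=m^0,\dots,m^K,m$ in turn, reveal $Aa$ and $A^T(Aa)$. Let $\mathcal F$ be generated by these vectors.

Each product reveals linear functionals of $A$ chosen from earlier information only. By induction on the products, the component of $A$ orthogonal to all revealed functionals keeps its Gaussian law. At the end, this component is $P_U^\perp AP_X^\perp$. It equals $W$ because $AX\subseteq U$. This proves (i). ∎

### B. Rounding the fractional point

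In this subsection, $m$ is a deterministic $L$-regular point with $V:=V(m)\ge0.15$ and $C(m)\le0.15$. All error terms are uniform once $d$ and $L$ are fixed.

Let $\mathcal Z$ be the set of $z\in\{0,1\}^N$ that have the same sum as $m$ on every class. Each $z\in\mathcal Z$ satisfies $\|z-m\|^2=NV$. Define the overlap
$$q(z,z')=\frac{(z-m)^T(z'-m)}{NV}.$$

**Lemma V.5.** *For independent uniform $z,z'\in\mathcal Z$, we have $\mathbb E\,e^{0.6NJ(q(z,z'))}\le N^{O(1)}$. In particular, $|\mathcal Z|\ge2^{0.6N}N^{-O(1)}$.*

*Proof.* Consider a class of size $n$ with value $t\in(0,1)$, and put $\omega=t(1-t)$ and $o=t/(1-t)$. The frequencies of the pairs $(z_i,z_i')=11,00,10,01$ in this class have the form
$$\omega(o+r),\qquad\omega(o^{-1}+r),\qquad\omega(1-r),\qquad\omega(1-r)$$
for some $r\in[-1,1]$. By the entropy bounds on multinomial coefficients, a given value of $r$ has probability at most $(n+1)^2e^{-nI(r)}$. Here $I(r)$ is the mutual information of these frequencies.

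We have $I(0)=I'(0)=0$. In the interior of the feasible range,
$$I''(r)=\omega\Big(\frac2{1-r}+\frac1{o+r}+\frac1{o^{-1}+r}\Big)\ge\omega\Big(\frac2{1-r}+\frac2{1+r}\Big)=4\omega J''(r).$$
After clearing denominators, the inequality reads $(o+o^{-1}-2)(1-r)\ge0$. Hence $I(r)\ge4\omega J(r)$.

The overlap $q$ is the average of the class values $r$ with weights $n\omega/(NV)$. The classes are independent and $J$ is convex, so each list of class values has probability at most $N^{O(1)}e^{-4NVJ(q)}$. There are $N^{O(1)}$ lists and $4V\ge0.6$, which proves the first claim. The second follows by restricting the expectation to $z=z'$, where $J(q)=\log2$. ∎

For $z\in\mathcal Z$, define the symmetric box
$$B_z=\{\eta\in\mathbb R^N:|\eta_i|\le b_{z_i}(m_i)\text{ for all }i\}.$$
Its standard Gaussian measure $\Pi$ is the same for all $z\in\mathcal Z$, and
$$-\log\Pi\le\sum_i\Xi(b_{z_i}(m_i))=NC(m)\le0.15N.\tag{5}$$
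We will use Anderson's inequality [15]: translating a centered, possibly degenerate, Gaussian vector cannot increase its probability of lying in a symmetric convex set.

**Lemma V.6.** *Let $X,U$ have dimension at most $d$, and let $W=P_U^\perp\tilde AP_X^\perp$. Let $\mathcal Z'$ be a fixed subset containing at least half of $\mathcal Z$, on which $\|P_X(z-m)\|^2\le10d$. With probability at least $e^{-o(N)}$, at least $e^{0.013N}$ states $z\in\mathcal Z'$ satisfy*
$$\big\|W^TW(z-m)-s(z-m)-\sqrt{sV}\,\eta\big\|=O(1)\quad\text{for some }\eta\in B_z.\tag{6}$$

*Proof.* For $z\in\mathcal Z'$, let $u$ be the unit vector along $P_X^\perp(z-m)$. Define $w$, $a$ and $\eta$ by
$$w=Wu,\qquad a=\|w\|^2,\qquad W^Tw=au+\sqrt{a/N}\,\eta.$$
Let $\mathcal E_z$ be the event that $s\le a\le s+1/N$ and $\eta\in B_z$. Since $\|P_X^\perp(z-m)\|^2=NV-O(1)$, this event implies (6). Let $Z$ count the states $z\in\mathcal Z'$ for which $\mathcal E_z$ occurs.

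*Step 1: the first moment.* The variable $Na$ is $\chi^2_M$, where $M=N-\dim U$. Its density gives
$$p_0:=\mathbb P(s\le a\le s+1/N)=e^{-Nc_s+o(N)},\qquad c_s=\tfrac12(s-1-\log s).$$
Note that $c_s+0.15=\Psi(1)<0.402$.

Given $w$, the vector $\eta$ is standard Gaussian on $(X+\mathbb Ru)^\perp$. Adding an independent standard Gaussian on $X+\mathbb Ru$ makes it standard Gaussian on $\mathbb R^N$. Anderson's inequality thus gives $\mathbb P(\eta\in B_z\mid w)\ge\Pi$. By Lemma V.5 and (5), for large $N$,
$$\mathbb EZ\ge\tfrac12|\mathcal Z|\,p_0\Pi\ge e^{N(0.6\log2-0.402)-o(N)}\ge2e^{0.013N}.\tag{7}$$

*Step 2: two boxes.* Take $z,z'\in\mathcal Z'$, and use primes for the quantities attached to $z'$. Let $p$ be the cosine of the angle between $w$ and $w'$. We claim that
$$\mathbb P(\eta\in B_z,\ \eta'\in B_{z'}\mid w,w')\le\Pi^2e^{0.15Np^2+o(N)}.\tag{8}$$

Let $Y=X+\operatorname{span}(u,u')$. Conditioning on $w,w'$ fixes $WP_Y$ and leaves the law of $WP_Y^\perp$ unchanged. So $(\eta,\eta')$ has the law of a translate of $(P_Y^\perp\mathbf G,P_Y^\perp\mathbf G')$, where the pairs $(G_i,G_i')$ are independent standard Gaussian pairs with correlation $p$. By Anderson's inequality, the left side of (8) is at most the probability of
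$$\mathcal D=\{P_Y^\perp\mathbf G\in B_z,\ P_Y^\perp\mathbf G'\in B_{z'}\}.$$

To remove the projections, define
$$\ell_i(t)=\exp\big(-N^{1/4}(|t|-b_{z_i}(m_i))_+\big),$$
and define $\ell_i'$ in the same way from $z'$. The event $\|P_Y\mathbf G\|^2+\|P_Y\mathbf G'\|^2\le4(d+2)$ is independent of $\mathcal D$ and has probability at least $1/2$. On its intersection with $\mathcal D$,
$$\prod_i\ell_i(G_i)\ell'_i(G_i')\ge\exp\big(-N^{1/4}(\|P_Y\mathbf G\|_1+\|P_Y\mathbf G'\|_1)\big)\ge e^{-O(N^{3/4})}.$$
Hence $\mathbb P(\mathcal D)\le e^{o(N)}\prod_i\mathbb E[\ell_i(G_i)\ell_i'(G_i')]$.

The functions $\ell_i$ and $\ell_i'$ are even, so their Hermite expansions contain only even degrees. It follows that
$$\operatorname{Cov}(\ell_i(G_i),\ell_i'(G_i'))\le p^2\sqrt{\operatorname{Var}\ell_i\operatorname{Var}\ell_i'}.$$
Write $b=b_{z_i}(m_i)$ and $b'=b_{z_i'}(m_i)$. Since $0\le\ell_i\le1$ and $\mathbb E\ell_i\ge\rho(b)$, we have $\operatorname{Var}\ell_i\le\Xi(b)(\mathbb E\ell_i)^2$. Therefore
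$$\mathbb E[\ell_i(G_i)\ell_i'(G_i')]\le\mathbb E\ell_i\;\mathbb E\ell_i'\;\exp\Big(\frac{p^2}2\big(\Xi(b)+\Xi(b')\big)\Big).$$
Finally, $\mathbb E\ell_i\le\rho(b)+N^{-1/4}$ and $\rho(b)\ge\rho(0.28)>1/5$, so $\prod_i\mathbb E\ell_i\le\Pi e^{5N^{3/4}}$. Multiplying over $i$ and using (5) proves (8).

*Step 3: the pair probability.* We show that
$$\mathbb P(\mathcal E_z\cap\mathcal E_{z'})\le(p_0\Pi)^2e^{N\Psi(q(z,z'))+o(N)}.\tag{9}$$
Let $r=u^Tu'$, so that $r=q(z,z')+O(1/N)$. Since $\Psi$ is Lipschitz, it suffices to prove (9) with $\Psi(r)$ in the exponent.

If $1-r^2<1/N$, drop the condition on $a'$. Then (8) gives the bound
$$p_0\Pi^2e^{0.15N+o(N)}=(p_0\Pi)^2e^{N\Psi(1)+o(N)},$$
which suffices.

Now suppose $1-r^2\ge1/N$. The density of $(w,w')$ relative to the product of its marginals is
$$(1-r^2)^{-M/2}\exp\Big(-\frac N2\Big[\frac{a+a'-2rp\sqrt{aa'}}{1-r^2}-a-a'\Big]\Big).$$
For $a,a'\in[s,s+1/N]$, we have $a+a'-2rp\sqrt{aa'}\ge2s(1-rp)$. The density is then at most
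$$(1-r^2)^{-M/2}\exp\Big(1+N\frac{sr(p-r)}{1-r^2}\Big).$$
Under the product law, $p$ is independent of $(a,a')$ and has density at most $\sqrt M(1-p^2)^{(M-3)/2}$. Put $R=(1-p^2)/(1-r^2)$. Using (8) and $(1-r^2)^{-3/2}\le N^{3/2}$, we obtain
$$\frac{\mathbb P(\mathcal E_z\cap\mathcal E_{z'})}{(p_0\Pi)^2}\le e^{o(N)}\sup_{|p|<1}R^{(M-3)/2}\exp\Big(N\Big[\frac{0.3r(p-r)}{1-r^2}+0.15p^2\Big]\Big).$$

Let $\theta=1-0.7r^2$ and $\kappa=0.7-0.4r^2$. The quantity $\theta R-1-\log\theta$ is at least $\log R$ and at least $-1$. Hence
$$(M-3)\log R\le N(\theta R-1-\log\theta)+d+3.$$
Completing the square in $p$ gives
$$\theta R-1-\log\theta+\frac{0.6r(p-r)}{1-r^2}+0.3p^2=2\Psi(r)-\frac{\kappa\,(p-0.3r/\kappa)^2}{1-r^2}\le2\Psi(r).$$
This proves (9).

*Step 4: the second moment.* Sum (9) over all pairs. Lemmas V.2(iii) and V.5 give
$$\mathbb EZ^2\le(|\mathcal Z|\,p_0\Pi)^2e^{o(N)}.$$
By (7), this is at most $(\mathbb EZ)^2e^{o(N)}$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge e^{-o(N)}$, and (7) completes the proof. ∎

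### C. Proof of Theorem V.1

First fix $\sigma$ and $\delta\in(0,1)$. Apply Lemma V.4 and condition on $\mathcal F$, on the event in part (iii).

For uniform $z\in\mathcal Z$, the vector $z-m$ has mean zero and independent blocks. On a class of size $n\ge2$ and value $t$, its covariance is
$$\frac n{n-1}\,t(1-t)\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)\preceq\frac I2,$$
and on a class of size one it vanishes. Consequently,
$$\mathbb E_z\big[\|P_X(z-m)\|^2+\|P_UA(z-m)\|^2\big]\le5d.$$
Let $\mathcal Z'$ be the set on which this sum is at most $10d$. It is $\mathcal F$-measurable and contains at least half of $\mathcal Z$, so Lemma V.6 applies.

We have
$$g(z)=g(m)+(P_UA)^TP_UA(z-m)+W^TW(z-m),$$
and the middle term has norm $O(1)$ on $\mathcal Z'$. If $z\in\mathcal Z'$ satisfies (6), then $g(z)$ is within distance $\delta\sqrt N+O(1)$ of
$$\tilde g=\mu\mathbf 1-\lambda m+s(z-m)+\sqrt{sV}\,\eta+\nu.$$
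Whenever $m_i\in\{0,1\}$ we have $z_i=m_i$, so Lemma V.4(ii) gives $(2z_i-1)\nu_i\le0$ for all $i$. Lemma V.2(ii) then gives $(2z_i-1)\tilde g_i\le\frac12-\gamma$ for all $i$. Thus $z$ is $2\delta$-stable for large $N$.

Let $\mathcal A$ be the set of pairs $(H,v)$ that have at least $e^{0.013N}$ $2\delta$-stable states at noise level $\sigma$. We have shown that $\mathbb P(\mathcal A)\ge e^{-o(N)}$. Standard Gaussian measure satisfies [16]
$$\mathbb P(\mathcal A)\;\mathbb P(\operatorname{dist}(\cdot,\mathcal A)\ge t)\le e^{-t^2/4}$$
for Euclidean distance. So with probability $1-e^{-\Omega(N)}$, the pair $(H,v)$ lies in $\mathcal G$ and is within distance $\delta\sqrt N$ of some $(H',v')\in\mathcal A$. In particular, $\|A-A'\|\le\delta$ and $\|v-v'\|\le\delta\sqrt N$.

Let $\tilde\sigma\in(0,1/20]$ satisfy $|\tilde\sigma-\sigma|\le\delta$. For every state $z$, the residuals $Az-\tilde\sigma v$ and $A'z-\sigma v'$ differ by at most $3.05\,\delta\sqrt N$. By (2) and $\|A'\|\le3.1$,
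$$\|A^T(Az-\tilde\sigma v)-A'^T(A'z-\sigma v')\|\le(2.2+3.1\cdot3.05)\,\delta\sqrt N\le12\,\delta\sqrt N.$$
Every $2\delta$-stable state of $(H',v',\sigma)$ is therefore a $14\delta$-stable state of $(H,v,\tilde\sigma)$.

Finitely many values of $\sigma$ cover $(0,1/20]$ in this way, so the constants can be taken uniform in the noise level. Replacing $\delta$ by $\delta/14$ finishes the proof. ∎

## VI. Choice of Temperature $\alpha$

The guarantee sought in [1], [2] needs both a short mixing time and a large stationary probability for $x^*$. We now show that no temperature provides both.

For the fast-mixing side we quote Anari, Jain, Koehler, Pham and Vuong [17, Theorem 12]. If $0\preceq Q$ and $\|Q\|<1$, then for every vector $b$, the Gibbs sampler for the law proportional to $\exp(\frac12x^TQx+b^Tx)$ on $\{\pm1\}^N$ mixes in $O(N\log N/(1-\|Q\|))$ steps. Part (a) below is a direct application of their theorem.

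**Theorem VI.1.** *There is an absolute constant $c'>0$ such that, for large $N$ and $\mathrm{SNR}\ge100$, with probability $1-e^{-\Omega(N)}$ the following hold for all $\alpha>0$.*

*(a) If $\alpha^2\ge5\,\mathrm{SNR}$, then $t_{\rm mix}=O(N\log N)$.*

*(b) We have $\max\{t_{\rm mix},\,1/\pi(x^*)\}\ge e^{c'N}$.*

*(c) If $\pi(x^*)\ge e^{-\sqrt N}$, then $t_{\rm mix}\ge N^{c'N}$.*

*Proof.* We work on $\mathcal G$ and the event of Theorem IV.1. For (a), take $Q=\beta(\|A\|^2I-A^TA)$, whose norm is at most $2.1^2/5<0.9$.

For the other parts, fix a state $z$, and obtain $z'$ by flipping each coordinate independently with probability $p$. By (1) and (2), the mean of $E(z')-E(z)$ is at most $15pN$. Jensen's inequality gives
$$-\log\pi(z)=\log\sum_{z'}e^{-2\beta(E(z')-E(z))}\ge N\big(h(p)-30\beta p\big).$$
Maximizing over $p$ yields
$$\pi(x^*)\le(1+e^{-30\beta})^{-N}.\tag{10}$$
Part (b) follows from (10) when $\beta\le\beta_0$, and from Theorem IV.1 otherwise. Under the hypothesis of (c), inequality (10) forces $e^{-30\beta}\le2N^{-1/2}$. So $\beta\ge(\log N)/61$ for large $N$, and Theorem IV.1 gives (c). ∎

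Thus the change from exponential to nearly linear mixing takes place at $\alpha^2=\Theta(\mathrm{SNR})$, with constants independent of $N$. At any temperature that gives $x^*$ an inverse-polynomial probability, mixing takes more steps than listing all $2^N$ states. At the conventional temperature $\alpha=1$, the mixing time is $e^{\Theta(N\,\mathrm{SNR})}$ once $\mathrm{SNR}\ge\beta_0$.

## VII. Numerical Estimates

This section proves Lemma V.2, using only tabulated values of the normal distribution. Let $\varphi$ be the standard normal density.

*Proof of (i).* To the digits shown, $n_0=0.839995$, $\varphi(1)=0.241971$, $\varphi(3)=0.004432$ and $\mathbb P(G>3)=0.001350$. Direct integration gives, with errors below $2\cdot10^{-6}$,
$$\mathbb E\xi=\frac{n_0+\varphi(1)-\varphi(3)}4+\mathbb P(G>3)=0.270733,$$
$$\mathbb E\xi^2=\frac{2n_0+\varphi(1)-5\varphi(3)}{16}+\mathbb P(G>3)=0.120088.$$
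Their difference lies in $(0.1506,0.1507)$.

The function $\rho$ is positive and concave on $(0,\infty)$, so $\Xi$ is convex. On the cell $[k/10,(k+1)/10]$ we may therefore bound $\Xi(b_1(t))$ and $\Xi(b_0(t))$ by their chords. Let $\Xi_k^j$ be an upper bound on $\Xi(b_j(k/10))$. The mean of $T$ over the cell is then at most
$$\frac{(3k+1)\Xi^1_k+(3k+2)\Xi^1_{k+1}+(29-3k)\Xi^0_k+(28-3k)\Xi^0_{k+1}}{60}.$$
In the table, $T_k$ bounds this expression, and $f_k$ bounds the density $4\varphi(4t-1)$ of $\xi$ on the cell. All entries are rounded up.

| $k$ | $\Xi^1_k$ | $\Xi^0_k$ | $T_k$ | $f_k$ |
|---|---|---|---|---|
| 0 | 3.535 | 0.003 | 0.118 | 1.333 |
| 1 | 1.641 | 0.006 | 0.194 | 1.565 |
| 2 | 0.920 | 0.011 | 0.193 | 1.596 |
| 3 | 0.555 | 0.020 | 0.174 | 1.565 |
| 4 | 0.345 | 0.035 | 0.152 | 1.333 |
| 5 | 0.216 | 0.060 | 0.132 | 0.968 |
| 6 | 0.134 | 0.099 | 0.115 | 0.599 |
| 7 | 0.082 | 0.161 | 0.101 | 0.316 |
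| 8 | 0.049 | 0.258 | 0.083 | 0.142 |
| 9 | 0.029 | 0.413 | 0.047 | 0.055 |
| 10 | 0.016 | 0.670 | | |

The interval $(0,1)$ contributes at most $\frac1{10}\sum_kT_kf_k<0.1487$ to $\mathbb E\,T(\xi)$. The atoms at $0$ and $1$ contribute at most $0.159\cdot0.003+0.002\cdot0.016<0.0006$. Hence $\mathbb E\,T(\xi)<0.15$. ∎

*Proof of (ii).* Since $\sigma^2\le0.0025$, we have $0.3465\le\tau\le0.35013$. Using $\lambda-\mu=\mu(3-1/\tau)$, we obtain
$$0.1365\le\mu\le0.1402,\qquad0.0155\le\lambda-\mu\le0.0202.$$
Also $\sqrt{sV}\le0.2127$. The left side of the claimed inequality is affine in $t$, so four cases suffice:
$$\begin{aligned}
(j,t)=(1,0):&\quad 0.1402+0.3+0.28\cdot0.2127<0.4998,\\
(j,t)=(1,1):&\quad -0.0155+2.42\cdot0.2127<0.4993,\\
(j,t)=(0,0):&\quad -0.1365+2.98\cdot0.2127<0.4974,\\
(j,t)=(0,1):&\quad 0.0202+0.3+0.84\cdot0.2127<0.4989.
\end{aligned}$$
Each value is below $\frac12-\gamma=0.4999$. ∎

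*Proof of (iii).* By continuity we may take $t=q^2<1$. We have $2\Psi(q)=\sum_{n\ge1}a_nt^n$ and $1.2J(q)=\sum_{n\ge1}c_nt^n$, where
$$a_n=\frac{0.7^n}n-0.3\Big(\frac47\Big)^n,\qquad c_n=\frac{1.2}{2n(2n-1)}.$$
Each $a_n$ is nonnegative, because $1.225^n\ge en\log1.225>0.3n$. Their sum is $\log(10/3)-0.4<0.804$.

Let $S_n=\sum_{k\le n}(c_k-a_k)$. Direct calculation gives
$$S_1>0.071,\qquad S_2>0.024,\qquad S_3>0.006,\qquad S_4>-0.001.$$
For $n=5,\dots,11$, the sums $\sum_{k\le n}c_k$ exceed
$$0.774,\quad0.783,\quad0.790,\quad0.795,\quad0.799,\quad0.802,\quad0.805,$$
respectively. Since $S_n\ge\sum_{k\le n}c_k-0.804$, we have $S_n>0$ for $n\ge11$, and the negative parts of $S_4,\dots,S_{10}$ total at most $0.082$. Summation by parts gives
$$1.2J(q)-2\Psi(q)=(1-t)\sum_{n\ge1}S_nt^n\ge(1-t)(0.101t^3-0.082t^4)\ge0.\qquad∎$$

## VIII. Conclusion

For $\mathrm{SNR}\ge100$, a typical square Gaussian integer LS problem has exponentially many well-separated local minima, with barriers of order $N\,\mathrm{SNR}$. The bound $e^{\Omega(1/\alpha^2)}$ of [3], which assumed a local minimum in a fixed instance, thereby becomes the two-sided estimate $\log t_{\rm mix}=\Theta(N\,\mathrm{SNR}/\alpha^2)$, valid with high probability for all $\alpha^2\le\mathrm{SNR}/\beta_0$. The lower bound survives block updates of a small constant fraction of the symbols.

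The constants $100$ and $\beta_0$ have not been optimized, and our $\beta_0$ is very large, so the critical temperature is located only up to a constant factor. The lower bounds concern worst-case initial states, as does the definition of mixing time in [2], [3]. They make no claim about a sampler started at a random state or at a good preliminary estimate.
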